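# Optimal consensus exponents for large alignment models with non-universal interaction, time delay and long communication failures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how slowly the alignment models of Cicolani, Continelli and Pignotti can converge. In these models, $N$ agents interact on a strongly connected digraph of depth $\gamma$. The influence function is bounded by $K$, the delays are bounded by $\tau$, and every arc is persistently excited over windows of length $T$. Without delays, we prove for every $\gamma\ge1$ that the worst-case consensus rate is $\exp(-(\frac{2\gamma-1}{4}+o(1))KT)$, as first $T$ and then $N$ tend to infinity. With delays, we bound their contribution to the exponent independently of the depth. If $\tau/T\ge1$ is fixed and $\gamma$ is sufficiently large in terms of it, the optimal constant is $\gamma/2$. For large undelayed networks, the windows may grow like $c\ln t$, and the critical value of $c$ is $4/((2\gamma-1)K)$. The same rate exponents hold for the Cucker–Smale model when the interaction distances stay below a fixed bound and the influence function is maximal at the origin.

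## 1 Introduction

The Hegselmann–Krause model [11] and the Cucker–Smale model [9] describe agents that adjust their opinions, or their velocities, towards those of their neighbours. Much of the literature looks for conditions ensuring consensus or flocking. When convergence is known, the next question is how long it can take.

One obstacle to convergence is time delay. Haskovec [10] and Rodriguez Cartabia [15] showed that transmission delays need not be small for alignment to occur.

A second obstacle is the failure of communication. It is usually controlled by a Persistence Excitation Condition, which requires a fixed amount of interaction in each window of length $T$ (see [12, 4, 1]). For symmetric persistently excited flows, Chitour, Mason and Prandi [6] found the order of the worst decay rate, which depends algebraically on the parameters. Nonsymmetric interactions can be much slower. The convergence time may be exponential in the size of the network [5], and consensus may fail if the failures become longer and longer [13, 3]. In discrete time, sufficiently slow logarithmic growth of the failures is harmless [14].

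Cicolani, Continelli and Pignotti [7] treated both obstacles on a strongly connected digraph of depth $\gamma$, with no symmetry assumption. They proved exponential consensus at the rate
$$
\frac{-\ln(1-\Gamma)}{\gamma(T+\tau)+\tau},\qquad 
\Gamma=e^{-K\left(\frac12(\gamma^2+3\gamma)(T+\tau)+\tau\right)}\Big(\frac{\psi_0\tilde\alpha}{N-1}\Big)^{\gamma}, \tag{1.1}
$$
in the notation of Section 2. The same quadratic exponent appears in their extension to rooted digraphs [8]. Without delays, Ancona, Bentaibi and Rossi [2] obtained the exponent $2d^*K_NT$ under a weaker connectivity assumption. Here $K_N=NK/(N-1)$, and $d^*\le\gamma$ is the largest distance to a root. To our knowledge, the optimal exponent was not known even for universal interaction.

In this paper, we show how far the exponent in (1.1) can be lowered.

* Without delays, it can be replaced by $\frac{2\gamma-1}{4}K_NT$. For every $\gamma$, this is optimal as $N\to\infty$. When $d^*=\gamma$, it is more than eight times smaller than the exponent of [2].
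* With delays, it can be replaced by $K_N(\frac{\gamma}{2}T+3T+6\tau)$. So the cost of failures accumulates along the digraph, and the cost of delays does not.
* If $\gamma$ is sufficiently large in terms of $\tau/T$, it can be replaced by $\frac\gamma2K_NT$. When also $\tau\ge T$, this is optimal as $N\to\infty$.

These statements hold up to factors polynomial in $T+\tau$, which we do not optimize.

Like [7, 2], we propagate estimates along paths. We also use the classical device of following a growing set of agents, as in [13]. In our examples, agents are pulled back to their own group before they pass information on, which is the mechanism behind counterexamples such as those of [13, 3]. The new point is a counting argument. An agent can be pulled towards an extreme opinion only by agents that are more extreme, and the two extremes have to share the population.

The paper is organized as follows. Section 2 contains the estimates and the examples for the first-order model. Section 3 transfers them to the second-order model.

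## 2 The first-order alignment model

Let $N\ge2$, and let the opinions $x_i(t)\in\mathbb R^d$ solve, for a.e. $t>0$,
$$
\frac{d}{dt}x_i(t)=\frac1{N-1}\sum_{j\ne i}\chi_{ij}\alpha_{ij}(t)\,\psi\big(x_i(t),x_j(t-\tau_{ij}(t))\big)\big(x_j(t-\tau_{ij}(t))-x_i(t)\big), \tag{2.1}
$$
with continuous initial data on $[-\tau,0]$. The delays $\tau_{ij}:[0,\infty)\to[0,\tau]$ are continuous, and $\tau=0$ is allowed.

The numbers $\chi_{ij}\in\{0,1\}$ define a digraph without loops. We put $\mathcal N_i=\{j:\chi_{ij}=1\}$ and say that $i$ *listens to* the agents in $\mathcal N_i$. A path of length $p$ from $i$ to $j$ is a sequence $i=i_0,\dots,i_p=j$ with $i_{k+1}\in\mathcal N_{i_k}$. We assume that the digraph is strongly connected. Its *depth* $\gamma$ is the largest distance from one agent to another.

The weights $\alpha_{ij}:[0,\infty)\to[0,1]$ are measurable and satisfy
$$
\int_t^{t+T}\alpha_{ij}(s)\,ds\ge\tilde\alpha\qquad\text{for all }t\ge0,\ j\in\mathcal N_i. \tag{PE}
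$$
The function $\psi$ is continuous and $0<\psi\le K$. Moreover, $\psi(y,z)\ge\psi_0$ for $|y|,|z|\le C_0:=\max_i\max_{[-\tau,0]}|x_i|$.

The positive constants $K,\tilde\alpha$ and $\psi_0\le K$ are fixed throughout. A solution is *admissible* if all these assumptions hold. We set
$$
K_N=\frac{NK}{N-1},\qquad d(t)=\max_{i,j}|x_i(t)-x_j(t)|,\qquad D_0=\max_{i,j}\max_{r,s\in[-\tau,0]}|x_i(r)-x_j(s)|.
$$

**Definition.** The *consensus rate* of a solution is $\liminf_{t\to\infty}\big(-t^{-1}\ln d(t)\big)$. The *worst-case rate* $C^*(N,\gamma,T,\tau)$ is its infimum over all admissible solutions, on all digraphs with $N$ vertices and depth $\gamma$.

Our first result gives guaranteed rates.

**Theorem 2.1.** *Let $\Theta$ be given by one of the following:*

1. *$\Theta=\frac{2\gamma-1}{4}T$, if $\tau=0$;*
2. *$\Theta=\frac\gamma2T+3(T+2\tau)$, for any $\tau\ge0$;*
3. *$\Theta=\frac\gamma2T$, if $\gamma\ge2\cdot10^5(1+2\tau/T)^3$.*

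*There is $p>0$, depending only on $N,K,\psi_0,\tilde\alpha$, such that every admissible solution satisfies*
$$
d(t)\le2D_0e^{-Ct}\quad\text{for all }t\ge0,\qquad C=(2+T+\tau)^{-p}e^{-K_N\Theta}. \tag{2.2}
$$

The second result provides the matching examples.

**Theorem 2.2.** *Let $\gamma\ge1$ and $\psi\equiv K$.*

1. *Let $\theta<\frac{2\gamma-1}4$. For every sufficiently large $N$, there is a digraph with $N$ vertices and depth $\gamma$ on which, for every sufficiently large $T$, some admissible solution without delays has consensus rate at most $e^{-\theta KT}$.*
2. *If delays bounded by $T$ are allowed, the same holds for every $\theta<\frac\gamma2$.*

**Remark 2.3.** Together, the two theorems give
$$
\lim_{N\to\infty}\ \lim_{T\to\infty}\frac{-\ln C^*(N,\gamma,T,aT)}{KT}=
\begin{cases}\dfrac{2\gamma-1}{4},& a=0,\ \gamma\ge1,\\[2mm] \dfrac\gamma2,& a\ge1,\ \gamma\ge2\cdot10^5(1+2a)^3,\end{cases}
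$$
where the inner limit may be read as either an upper or a lower limit. For other pairs $(a,\gamma)$, the theorems place the exponent between $\frac{2\gamma-1}4$ and $\frac\gamma2+3+6a$, but do not determine it. The numerical threshold on $\gamma$ has not been optimized.

The same constant tells us how fast the windows in (PE) may grow.

**Theorem 2.4.** *Let $\tau=0$ and $c>0$, and replace (PE) by*
$$
\int_t^{t+c\ln t}\alpha_{ij}(s)\,ds\ge\tilde\alpha\qquad\text{for all large }t\text{ and all }j\in\mathcal N_i. \tag{2.3}
$$

1. *If $(2\gamma-1)K_Nc<4$, every solution converges to consensus.*
2. *If $(2\gamma-1)Kc>4$, then for every sufficiently large $N$ there are a digraph with $N$ vertices and depth $\gamma$, weights satisfying (2.3), and a solution with $\psi\equiv K$ that does not converge to consensus.*

### 2.1 Preliminary lemmas

By [7, Section 2.1], $|x_i(t)|\le C_0$ for all $t$. Hence every projection $\xi_i=\langle x_i,v\rangle$ solves a linear system
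$$
\xi_i'(t)=\sum_{j\in\mathcal N_i}a_{ij}(t)\big(\xi_j(t-\tau_{ij}(t))-\xi_i(t)\big), \tag{2.4}
$$
where
$$
0\le a_{ij}\le\frac K{N-1},\qquad\int_t^{t+T}a_{ij}(s)\,ds\ge\beta:=\frac{\psi_0\tilde\alpha}{N-1}.
$$
System (2.4) is itself of the form (2.1), with $\psi\equiv K$ and with $\psi_0\tilde\alpha/K$ in place of $\tilde\alpha$.

The *range* at time $t$ is the smallest interval containing all $\xi_i(s)$ with $s\in[t-\tau,t]$. By the maximum principle of [7, Section 2.1], it contains all later values.

Given $U>0$, put
$$
\varepsilon=\tfrac14e^{-K_NU},\qquad \eta=\frac1{K_N}\ln\Big(1+\frac{KT+\ln(2/\varepsilon)}{\beta}\Big),
$$
$$
T_1=T+N\eta,\qquad L=T_1+2\tau,\qquad S=T^2+9N^2L^2/T_1 .
$$
We call a solution of (2.4) *$U$-slow* if its range at time $0$ is $[0,1]$ and its range at time $S$ has length greater than $1-\varepsilon$. Until the proof of Theorem 2.1, we fix such a solution, with the aim of bounding $U$.

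Define the *levels*
$$
u_i^+=-\frac1{K_N}\ln\frac{\xi_i+\varepsilon}{\frac12+\varepsilon},\qquad u_i^-=-\frac1{K_N}\ln\frac{1-\xi_i+\varepsilon}{\frac12+\varepsilon}.
$$
They are Lipschitz on $[0,\infty)$, and they measure how close an agent is to each extreme opinion. A statement about $u$ without a sign is meant for each of the two signs.

**Lemma 2.5.** *The levels have the following properties.*

* **(H1)** *If $u_i^\pm(t)\ge0$, then $u_i^\mp(t)\le0$.*
* **(H2)** *For a.e. $t\ge0$, $\ u_i'(t)\le\frac1N\#\{j\in\mathcal N_i:\ u_j(t-\tau_{ij}(t))>u_i(t)\}$.*
* **(H3)** *For $j\in\mathcal N_i$ and $t\ge0$, there is $s\in[t,t+T]$ with $u_i(s)\le u_j(s-\tau_{ij}(s))+\eta$.*
* **(H4)** *For $t\in[0,S]$, there are $i$ and $s\in[t-\tau,t]$ with $u_i(s)>U$.*

*Proof.* The functions $y_i^\pm=e^{-K_Nu_i^\pm}$ solve (2.4), take values in $[\varepsilon,2]$, and satisfy $y_i^++y_i^-=2$. This gives (H1). Moreover,
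$$
K_Nu_i'(t)=\sum_{j\in\mathcal N_i}a_{ij}(t)\Big(1-\frac{y_j(t-\tau_{ij}(t))}{y_i(t)}\Big).
$$
Since $a_{ij}\le K_N/N$, (H2) follows.

If (H3) failed, we would have $(\ln y_i)'\ge-K+a_{ij}e^{K_N\eta}$ a.e. on $[t,t+T]$. Then $\ln y_i$ would increase by at least $-KT+\beta e^{K_N\eta}>\ln(2/\varepsilon)$, which is impossible.

Finally, the range at any $t\le S$ has its lower end below $\varepsilon$ and its upper end above $1-\varepsilon$. At these two ends we have $y^+<4\varepsilon$ and $y^-<4\varepsilon$, respectively. This is (H4). ∎

Our bounds on $U$ use only (H1)–(H4). These properties remain true if $U$ is decreased while $\eta,T_1,L,S$ are kept fixed.

The next lemma is the main tool in the undelayed case. One may think of $r_i(t)$ as the time that information leaving level zero after time $t$ needs to reach agent $i$.

**Lemma 2.6.** *Let $\tau=0$ and $t\in[0,S-\gamma T]$. For each sign, there are numbers $r_i(t)=r_i^\pm(t)\in[0,\gamma T]$ such that:*

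* **(a)** *if $s\ge t$ and $u_i(s)\le\eta$, then $r_i(t)\le s-t$;*
* **(b)** *if $s\ge t+r_j(t)$ and $u_i(s)\le u_j(s)+\eta$, then $r_i(t)\le s-t$; in particular, $r_i(t)\le r_j(t)+T$ for $j\in\mathcal N_i$;*
* **(c)** *$\frac1N\sum_ir_i(t)\ge U-N\eta$.*

*Proof.* Start with $W_0=\emptyset$ and $t_0=t$. Given $W_k$ and $t_k$, put
$$
Z_k(s)=\max\big(\{0\}\cup\{u_j(s):j\in W_k\}\big).
$$
Let $t_{k+1}$ be the first time $s\ge t_k$ at which some $i\notin W_k$ satisfies $u_i(s)\le Z_k(s)+\eta$. Add one such $i$ to $W_k$ to obtain $W_{k+1}$, and set $r_i(t)=t_{k+1}-t$. If there is no such time, set the remaining $r_i(t)$ equal to $+\infty$.

Suppose that the hypothesis of (a) or (b) holds, but $r_i(t)>s-t$. Take the largest $k$ with $t_k\le s$. Then $i\notin W_k$ and $u_i(s)\le Z_k(s)+\eta$, so $t_{k+1}\le s$, a contradiction. The last claim in (b) follows from (H3).

By (H4) and (H1), some agent $b$ has $u_b(t)\le0$, and so $r_b(t)=0$. Following paths to $b$ gives $r_i(t)\le\gamma T$ for all $i$.

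Only agents outside $W_k$ can exceed $Z_k$, so (H2) gives $Z_k'\le(N-k)/N$ a.e. Also, $Z_{k+1}(t_{k+1})\le Z_k(t_{k+1})+\eta$. By (H4),
$$
U<Z_N(t_N)\le\sum_{k=0}^{N-1}\frac{N-k}N(t_{k+1}-t_k)+N\eta=\frac1N\sum_ir_i(t)+N\eta.\qquad∎
$$

The remaining two lemmas allow delays.

**Lemma 2.7.** *Suppose that there is a path of length at most $k$ from $i$ to $j$, and let $t\ge k(T+\tau)$. Let $f\ge1/N$ be a step function such that $u_l'\le f(u_l)$ a.e. on $[t-k(T+\tau)+\tau,t]$, for every $l$. Then there is $s\in[t-k(T+\tau),t]$ with*
$$
\int_{u_j(s)}^{u_i(t)}\frac{dr}{f(r)}\le kT_1 .
$$
*The choice $f\equiv1$ is always allowed.*

*Proof.* Let $F$ be a primitive of $1/f$. It is increasing and $N$-Lipschitz, and $(F\circ u_l)'\le1$ a.e. on the given interval. For the first arc $(i,i_1)$ of the path, apply (H3) on $[t-T,t]$. We obtain $t'\in[t-T-\tau,t]$ with
$$
F(u_i(t))\le F(u_{i_1}(t'))+T+N\eta .
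$$
Now repeat along the path. ∎

The following lemma says that an agent needs a long time to pass from one extreme to the other. It is the reason why the cost of the delay does not grow with the depth.

**Lemma 2.8.** *Let $h>0$ and $t\ge t_0\ge(h/T_1+1)(T+\tau)$. If $u_i^\mp(t_0)\ge h$, then*
$$
u_i^\pm(t)\le L+\frac{T_1(t-t_0)}h .
$$

*Proof.* Assume that $u_i^-(t_0)\ge h$, and put $n=\lfloor h/T_1\rfloor+1$. For $0\le k\le n$, let
$$
e_j^k=\inf\{s\ge t_0-k(T+\tau):\ u_j^-(s)\ge h-kT_1\},\qquad \hat e_j^k=\min\{e_j^k,t\},
$$
with $\inf\emptyset=+\infty$. Fix $k<n$. We have $e_j^{k+1}\le e_j^k$. Lemma 2.7 with $f\equiv1$ gives
$$
e_l^{k+1}\le e_j^k\qquad\text{for }l\in\mathcal N_j. \tag{2.5}
$$
Since $h-kT_1\ge0$, (H1) gives $u_j^+(e_j^k)\le0$ whenever $e_j^k$ is finite. Therefore
$$
Z(s)=\max\big(\{0\}\cup\{u_j^+(s'):\ 1\le j\le N,\ e_j^k\le s'\le s\}\big)
$$
is Lipschitz and nondecreasing, and $Z(0)=0$.

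Take a time $s$ at which $Z$ and the levels are differentiable, (H2) holds, and $Z'(s)>0$. Then $Z(s)=u_j^+(s)$ and $Z'(s)=(u_j^+)'(s)$ for some $j$ with $e_j^k<s$. Let $l$ be an agent counted in (H2) for this $j$. By (2.5), $e_l^{k+1}\le s$. Its delayed level exceeds $Z(s)$, so $s-\tau<e_l^k$. Thus
$$
Z'(s)\le\frac1N\#\{l:\ e_l^{k+1}\le s<e_l^k+\tau\}\qquad\text{a.e.}
$$
As $e_i^k\le t_0$, integration yields
$$
u_i^+(t)\le Z(t)\le\tau+\frac1N\sum_l\big(\hat e_l^k-\hat e_l^{k+1}\big).
$$
Summing over $k=0,\dots,n-1$, we get
$$
n\,u_i^+(t)\le n\tau+t-t_0+n(T+\tau).
$$
The claim follows from $n>h/T_1$. ∎

For a compact interval $J$, define the truncated peaks
$$
P_j^\pm(J)=\min\big\{U,\max\{0,\max_Ju_j^\pm\}\big\}.
$$
Put $t_*=5\gamma L^2/T_1$, and note that $t_*+4(N+1)\gamma L\le S$. If $U\le\frac\gamma2T_1+3L$ and $J\subset[t_*,\infty)$, then Lemma 2.8, applied at the earlier of the two peaks, gives
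$$
P_j^+(J)\,P_j^-(J)\le LU+T_1|J|. \tag{2.6}
$$

### 2.2 Consensus estimate

We prove one proposition for each case of Theorem 2.1.

**Proposition 2.9.** *If $\tau=0$, then $U\le\frac{2\gamma-1}4T+N\eta+1$.*

*Proof.* Put $V=U-N\eta$ and $R_i=r_i^++r_i^-$. By (H1) and Lemma 2.6(a), at most one of the two summands is nonzero. By Lemma 2.6(c),
$$
2V\le\frac1N\sum_iR_i(t),\qquad 0\le t\le S-\gamma T. \tag{2.7}
$$
Call an interval *covered* if, for each sign, some agent has a nonpositive level throughout it.

**Case I: $\gamma\ge2$.** Suppose first that $[t,t+T]$ is not covered, for some $t\in[0,T]$. Say that every $u_i^+$ is positive somewhere on it. Then $r_i^-(t)\le T$ for all $i$, and so $r_i^+(t)/\gamma+r_i^-(t)\le T$. Lemma 2.6(c) gives
$$
V\le\frac{\gamma}{\gamma+1}T\le\frac{2\gamma-1}4T .
$$
We may therefore assume that all these intervals are covered.

Call $s$ a *renewal time* for $i$ if
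$$
R_i(t')\le(\gamma-1)T+s-t'\qquad\text{for all }0\le t'\le\min\{s,T\}.
$$
We claim that $[t,t+T]$ contains a renewal time for each $t\in[0,T]$. Any time at which both levels of $i$ are nonpositive is a renewal time. If the interval contains no such time, then one level, say $u_i^+$, is positive throughout it. Choose $b$ with $u_b^+\le0$ on the interval, and a path $i=i_0,\dots,i_p=b$ with $1\le p\le\gamma$. By (H3), $u^+_{i_{p-1}}(s)\le\eta$ for some $s\in[t,t+T]$. Lemma 2.6(a),(b) give
$$
r_i^+(t')\le s-t'+(\gamma-1)T,\qquad r_i^-(t')\le s-t' .
$$
This proves the claim.

Let $s_i$ be the supremum of the renewal times of $i$ in $[0,T]$. For $s'\in(s_i,T]$, the claim provides a renewal time in $(T,s'+T]$. Hence
$$
R_i(t)\le(\gamma-1)T+\begin{cases}s_i-t,&0\le t<s_i,\\ s_i+T-t,&s_i<t\le T.\end{cases}
$$
The right-hand side has mean $(\gamma-\frac12)T$ over $[0,T]$. So (2.7) gives $V\le\frac{2\gamma-1}4T$.

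For the remaining cases, let $\gamma=1$. Say that $i$ is *neutral* at time $s$ if both its levels are at most $\eta$. We have the following two bounds.

* **(R1)** If $i$ is neutral at $s\ge t$, then $R_i(t)\le s-t$.
* **(R2)** If $a<t$, the interval $[a,t]$ is covered, and $i$ is never neutral on $(a,t]$, then $R_i(t)\le a+T-t$.

The first is Lemma 2.6(a). For the second, we may assume that $u_i^+>\eta$ on $(a,t]$. Choose $b$ with $u_b^+\le0$ on $[a,t]$, so that $r_b^+(t)=0$. For $a'\in(a,t)$, (H3) gives $s\in[a',a'+T]$ with $u_i^+(s)\le u_b^+(s)+\eta$. Necessarily $s>t$. Lemma 2.6(b) gives $R_i(t)\le a'+T-t$, and we let $a'\downarrow a$.

**Case II: $\gamma=1$, and $[t,t+T/2]$ is covered for every $t\in[0,T^2]$.** At neutral times, $R_i=0$. Let $(a,e)$ be a component of the set of non-neutral times of $i$ in $(0,T^2)$. If $e<T^2$, then (R1), together with (R2) on $[\max\{a,t-T/2\},t]$, gives
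$$
R_i(t)\le\frac T2+\Big(\frac T2-(t-a)\Big)_+-\Big(\frac T2-(e-t)\Big)_+,\qquad t\in(a,e).
$$
The two positive parts have equal integrals over $(a,e)$. If $e=T^2$, the bound holds without the last term, which costs at most $T^2/8$ in the integral. So $R_i$ is bounded by a function whose mean over $(0,T^2)$ is at most $\frac T2+\frac18$. By (2.7), $V\le\frac T4+\frac1{16}$.

**Case III: $\gamma=1$, and $[t,t+T/2]$ is not covered for some $t\in[0,T^2]$.** The point $\{t\}$ is covered, by (H4) and (H1). Let $G\in[0,T/2)$ be maximal such that $[t,t+G]$ is covered. For one sign, say $+$, no agent has a nonpositive level on a longer interval starting at $t$. By continuity and (H1), every $u_i^-$ is then nonpositive somewhere in $[t,t+G]$.

Let $t+\delta_i$ be the last neutral time of $i$ in $[t,t+G]$, with $\delta_i=0$ if there is none. If $u_i^-(t)>\eta$, then $u_i^-$ takes the value $\eta$ in this interval, and $i$ is neutral at that time. So in all cases $r_i^-(t)\le\delta_i$. By (R1) and (R2),
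$$
R_i(t+s)\le\delta_i-s+T\,\mathbf 1_{\{s>\delta_i\}},\qquad0<s\le G .
$$
Multiply Lemma 2.6(c) for $r^-(t)$ by $T-G$. Then add (2.7), combined with the last bound and integrated over $s\in(0,G)$. We find
$$
(T+G)V\le\frac1N\sum_i\Big((T-G)\delta_i+\delta_iG-\frac{G^2}2+T(G-\delta_i)\Big)=TG-\frac{G^2}2 .
$$
Finally,
$$
\frac T4(T+G)-\Big(TG-\frac{G^2}2\Big)=\frac14(T-G)(T-2G)\ge0 .
$$
Hence $V\le T/4$. ∎

**Proposition 2.10.** *For every $\tau\ge0$, we have $U<\frac\gamma2T_1+3L$.*

*Proof.* Otherwise, decrease $U$ so that $U=\frac\gamma2T_1+h$, where $h=3L$. Consider the peaks on $J=[t_*,t_*+\gamma L]$. By (2.6), $P_j^+P_j^-\le hU$. Since $(U-P_j^+)(U-P_j^-)\ge0$, we get $P_j^++P_j^-\le U+h$. Therefore
$$
(P_j^+-h)_++(P_j^--h)_+\le U-h. \tag{2.8}
$$

For $0\le r<U$, let $p^\pm(r)=\frac1N\#\{j:P_j^\pm>r\}$. By (H4), $p^\pm\ge1/N$. By (2.8),
$$
\int_h^U(p^++p^-)\,dr\le U-h .
$$

By (H4), some agent $i$ has $u_i^\pm>U$ within time $\tau$ of the right end of $J$. Also, some agent $b$ has $P_b^\mp=U$, so that $u_b^\pm\le h$ on $J$. Apply Lemma 2.7 to a path from $i$ to $b$. By (H2), we may take $f=p^\pm$ on $[0,U)$ and $f=1$ elsewhere. This gives
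$$
\int_h^U\frac{dr}{p^\pm(r)}<\gamma T_1 .
$$
Adding the two inequalities and using $1/p\ge4-4p$, we obtain $2\gamma T_1>4(U-h)$. This contradicts the choice of $U$. ∎

**Proposition 2.11.** *If $\gamma\ge2\cdot10^5(L/T_1)^3$, then $U<\frac\gamma2T_1$.*

*Proof.* Measure times and levels in units of $T_1$. Then $T_1=1$, $L\ge1$ and $\gamma\ge2\cdot10^5L^3$. Arguing by contradiction, we may assume that $U=\gamma/2$. Put
$$
w=U/8,\qquad H=\sqrt{5LU},\qquad k=\lfloor w/L\rfloor\ge\frac{\gamma}{32L}.
$$
The assumption on $\gamma$ gives
$$
\tau\le w,\qquad5L\le H<U/4,\qquad k\ge8H,\qquad k\ge6250L^2. \tag{2.9}
$$

**Step 1: choice of a time window.** Let $q^\pm(t)$ be the fraction of agents for which $u^\pm\ge U/4$ somewhere in $[t,t+w]$. Levels increase with speed at most one, so these agents have $u^\pm\ge0$ on $[t-\tau,t]$. By (H1) and (H2), for a.e. $t\ge\tau$,
$$
(u_l^\mp)'(t)\le1-q^\pm(t)\qquad\text{whenever }u_l^\mp(t)\ge0. \tag{2.10}
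$$

Start at time $t_*+2(N+1)\gamma L$. Whenever $\min\{q^+,q^-\}$ takes a smaller value within distance $2\gamma L$, move to such a time. This stops after at most $N$ moves. Exchanging the signs if necessary, we find $t_0$ with $[t_0-2\gamma L,t_0+2\gamma L]\subset[t_*,S]$ and
$$
q:=q^-(t_0)\le q^\pm(t)\qquad\text{for }|t-t_0|\le2\gamma L. \tag{2.11}
$$
Set
$$
t_1=t_0+w,\qquad J=[t_1-\gamma L,t_1],\qquad J'=[t_1-\gamma L,t_1+\gamma L].
$$

By (2.6), $P_j^+(J')P_j^-(J')\le5LU=H^2$. So the sets $\mathcal V^\pm=\{j:P_j^\pm(J')>H\}$ are disjoint. Their fractions $p^\pm=|\mathcal V^\pm|/N$ satisfy
$$
p^++p^-\le1,\qquad p^\pm\ge q\ge1/N .
$$
In particular, $\delta:=\frac12-q\ge0$.

Let $h\ge0$ be the least number such that, for each sign, some agent has level at most $h$ throughout $J$. An agent with $P^\mp(J')=U$ has $P^\pm(J')\le5L$. Hence $h\le5L$.

**Step 2: $h$ is positive and $\delta$ is small.** On $[t_1-\gamma L+\tau,t_1]$, (H2), (2.10) and (2.11) bound the speed of $u_l^\pm$ by $\frac12+\delta$ at levels in $[0,H)$, and by $p^\pm$ at levels at least $H$. Put $g=4\delta H+2h$, so that
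$$
\frac{H-h}{\frac12+\delta}\ge2H-g .
$$

For each sign, use (H4) at $t_1$ to choose an agent with level above $U$. Join it by a path of length at most $\gamma$ to an agent whose level is at most $h$ on $J$.

For the sign $+$, Lemma 2.7 gives $2U=\gamma>2H-g+(U-H)/p^+$. Equivalently,
$$
(U-H)\Big(\frac1{p^+}-2\Big)<g. \tag{2.12}
$$

For the sign $-$, we treat the first $k$ arcs separately (or the whole path, if it is shorter). On $[t_0+\tau,t_1]$, the speed at levels at least $U/4$ is at most $q$. Since $k(T+\tau)+\tau\le w$ and $kq\le U/16$, Lemma 2.7 shows that the level after these arcs exceeds $U_1:=U-kq$. Applying the lemma to the rest of the path gives
$$
\gamma-k>2H-g+\frac{U_1-H}{p^-}.
$$
As $\gamma-k=2U_1-2k\delta$, this reads
$$
(U_1-H)\Big(\frac1{p^-}-2\Big)<g-2k\delta. \tag{2.13}
$$

Now $1/p^++1/p^-\ge4$ and $H<U_1\le U$. Hence (2.12) and (2.13) imply $k\delta<g$. By (2.9), it follows that $k\delta<4h\le20L$. Thus
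$$
h>0,\qquad\delta<\frac1{300L}. \tag{2.14}
$$

**Step 3: conclusion.** Since $h>0$, there is a sign for which every agent has a positive level somewhere in $J$. Write $u,\mathcal V,p$ for the objects of the opposite sign. Every agent $j$ then has a time $s_j\in J$ with $u_j(s_j)\le0$, and so $u_j<U/4$ on $[s_j,s_j+2w)$.

Consider the $\lceil16L\rceil+1\le18L$ consecutive intervals of length $w$ that start from the left end of $J$. They lie in $J'$, and every agent stays below $U/4$ throughout at least one of them. By (2.11), on each interval at most $(p-q)N\le2\delta N$ agents of $\mathcal V$ do so. Therefore
$$
\tfrac12-\delta=q\le p\le36L\delta,
$$
which contradicts (2.14). ∎

We can now prove the consensus estimate.

**Proof of Theorem 2.1.** By Propositions 2.9–2.11, in each of the three cases the existence of a $U$-slow solution implies
$$
U\le\Theta+3N^2\eta+1. \tag{2.15}
$$
Take $U=\Theta+A\ln(2+T+\tau)$ with $A\ge1$. Then $\eta\le c_1(\ln(2+T+\tau)+\ln A)$, where $c_1$ depends only on $N,K,\psi_0,\tilde\alpha$. We can therefore fix $A$, depending only on these parameters, so that (2.15) fails.

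The class (2.4) is invariant under forward time shifts and affine changes of $\xi$. So, for every solution, the length of the range contracts by the factor $1-\varepsilon$ over each interval of length $S$. Applying this to the projections on all unit vectors, we get
$$
d(t)\le D_0(1-\varepsilon)^{\lfloor t/S\rfloor}\le2D_0e^{-\varepsilon t/S}.
$$
Condition (PE) forces $T\ge\tilde\alpha$, so $S\le c_2(2+T+\tau)^2$, with $c_2$ depending on the same parameters. This gives (2.2). ∎

### 2.3 Slowly converging solutions

We split the agents into two groups with opposite opinions. Information from the other group must cross $\gamma-1$ relays. Each relay holds it for almost a full window, while being pulled back at a rate close to $K/2$. This contributes $(\gamma-1)KT/2$ to the exponent.

The remaining agents receive the information in turns, and are pulled back by those who received it earlier. On average these are half of the group, which contributes $KT/4$. With delays, almost the whole group can pull them back, and this contribution becomes $KT/2$.

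**The digraph.** Fix an integer $m\ge8$, and put
$$
\sigma=\frac1{\gamma m^2},\qquad n=\Big\lfloor\frac N{2m}\Big\rfloor-(\gamma-1),\qquad\kappa=\frac{Kn}{N-1},
$$
where $N$ is so large that $n\ge1$. Take two identical groups $\mathcal A$ and $\mathcal B$, each with branches $p=0,\dots,m-1$. A branch has one *relay* of each rank $1,\dots,\gamma-1$, and a *batch* of $n$ agents of rank $\gamma$.

An agent of rank $k\ge2$ listens to the relay of rank $k-1$ in its branch, and to all other agents of rank $\gamma$ in its group. Agents of rank $1$, and any agents left outside the two groups, listen to everybody else.

Every agent reaches every other in at most $\gamma$ steps. An agent of rank $\gamma$ needs $\gamma$ steps to leave its group. So the depth is $\gamma$.

**The weights and the delays.** Let $\ell$ be a positive, nondecreasing $C^1$ function, which will be the length of a cycle. For an agent $i$ of rank $k$ in branch $p$, define its *age* $s_i(t)\in(0,1]$ by
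$$
s_i(t)\equiv\int_0^t\frac{dr}{\ell(r)}-\frac pm-(\gamma-k)\sigma\pmod1 .
$$
The agent is *open* when $s_i\le\sigma$. Two agents of the same group are open together only if they belong to the same batch.

An open agent has $\alpha_{ij}=1$ for all $j$. Agents outside the groups always have $\alpha_{ij}=1$. An agent of a group that is not open has $\alpha_{ij}=1$ for $j$ in the following batches of its own group, and $\alpha_{ij}=0$ otherwise.

* **Version I (no delays).** A relay uses all batches except the youngest. An agent of rank $\gamma$ uses the $m-\lceil ms_i\rceil$ batches that are older than its own.
* **Version II ($\ell\equiv T$).** An agent uses the $m-2$ oldest among the batches to which it does not belong.

In Version II, suppose that $j$ has rank $\gamma$, and that $i$ is in the same group but not in the same batch. We set $\tau_{ij}=Ts_j$ when $s_j\ge\sigma$, and interpolate linearly from $T$ to $\sigma T$ while $j$ is open. All other delays vanish. These delays are continuous and bounded by $T$. Whenever a delayed arc $(i,j)$ is in use, $j$ is not open, so $i$ reads the value that $j$ had at the last time its age was $1$.

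**The barriers.** Let $\nu_k(s)$ be the number of batches used at rank $k$ and age $s>\sigma$, and put $\nu_k(s)=0$ for $s\le\sigma$. Define
$$
F_k(s)=F_k(0)+\int_0^s\nu_k,\qquad F_1(0)=0,\qquad F_{k+1}(0)=F_k(1-2\sigma),\qquad F_*=F_\gamma(1).
$$
Explicitly,
$$
F_*=\begin{cases}(m-1)\big((\gamma-1)(1-3\sigma)+\frac12-\sigma\big)&\text{in Version I},\\ (m-2)\big((\gamma-1)(1-3\sigma)+1-\sigma\big)&\text{in Version II}.\end{cases}
$$
Put
$$
\lambda(t)=\Big(1-\frac1m\Big)\kappa\,\ell(t),\qquad\vartheta=\Big(1-\frac1m\Big)\frac{nF_*}{N-1},
$$
$$
\omega(t)=e^{1-\lambda(t)F_*}=e^{1-\vartheta K\ell(t)},\qquad\Omega(t)=K\int_0^{\max\{t,0\}}\omega(r)\,dr .
$$
Letting first $N\to\infty$ and then $m\to\infty$, we have
$$
\vartheta\to\frac{2\gamma-1}4\ \text{ in Version I},\qquad\vartheta\to\frac\gamma2\ \text{ in Version II}. \tag{2.16}
$$

Let $\xi$ be the scalar solution of (2.1) with $\psi\equiv K$ and constant initial data, equal to $1$ on $\mathcal B$ and to $0$ elsewhere. It takes values in $[0,1]$. Fix $a\in\mathcal A$ in the batch of branch $0$, and let $b$ be its copy in $\mathcal B$.

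**Proposition 2.12.** *Assume that, for all $t\ge0$,*
$$
\sigma\lambda(t)\ge1+\ln m,\qquad\lambda'(t)F_*\le1/\ell(t). \tag{2.17}
$$
*Then $\xi_b(t)-\xi_a(t)\ge\frac12$ whenever $s_a(t)\ge2\sigma$ and $\Omega(t)\le\frac18$.*

*Proof.* For $i\in\mathcal A$ of rank $k$, set
$$
\Phi_i(t)=F_k(s_i(t))\le F_*,\qquad g_i=e^{s_i-\lambda\Phi_i},\qquad Y_i=g_i+\Omega .
$$
We show that $\xi_i\le Y_i$.

Since $F_k(1)-F_k(0)\ge\sigma$, (2.17) implies that $g_i$ jumps upwards when the age restarts. Between jumps, it gives
$$
Y_i'\ge-\Big(1-\frac1m\Big)\kappa\,\nu_k(s_i)\,g_i+K\omega. \tag{2.18}
$$

Consider an arc $(i,j)$ in use, and exclude for now the case in which $i$ is open and has rank $1$. Then $j\in\mathcal A$. We denote by a hat the evaluation at time $t-\tau_{ij}(t)$. If $j$ is in the batch of $i$, then $i$ is open and $\hat g_j=g_i$. Otherwise, we claim that
$$
\hat\Phi_j\ge\Phi_i+\sigma\qquad\text{or}\qquad\hat\Phi_j=F_*. \tag{2.19}
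$$

If $j$ is a relay, then $i$ is open and $s_j>1-\sigma$. So $\Phi_j\ge F_{k-1}(1-\sigma)\ge\Phi_i+\sigma$. If $j$ has rank $\gamma$ in Version II, then $\hat\Phi_j=F_*$. If $j$ has rank $\gamma$ in Version I, there are four possibilities.

* The agent $i$ is an open relay. Then $\Phi_i\le F_{\gamma-1}(0)\le F_\gamma(0)-\sigma$.
* It is a relay that is not open. Then $\Phi_i\le F_\gamma(0)+2\sigma(m-1)$ and $\Phi_j\ge F_\gamma(0)+(m-1)(\frac1m-\sigma)$. This suffices because $\frac1m\ge4\sigma$.
* It has rank $\gamma$ and is open. Then $\Phi_i=F_\gamma(0)$, and $\Phi_j$ satisfies the preceding lower bound.
* It has rank $\gamma$ and is not open. Then $s_j\ge s_i+\frac1m$. Either $s_j\ge1-\frac1m$ and $\Phi_j=F_*$, or $\nu_\gamma\ge1$ on $[s_i,s_j]$ and $\Phi_j\ge\Phi_i+\frac1m$.

This proves (2.19). By (2.17), it follows that $\hat g_j\le g_i/m+\omega$.

Write $a_{ij}=K\chi_{ij}\alpha_{ij}/(N-1)$. We always have $\sum_ja_{ij}\le K$, and $\sum_ja_{ij}=\kappa\nu_k(s_i)$ when $i$ is not open. So (2.18) yields, whether or not $i$ is open,
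$$
Y_i'\ge\sum_ja_{ij}(\hat Y_j-Y_i).
$$
In the excluded case, we have instead $Y_i'\ge0$ and $Y_i\ge1\ge\hat\xi_j$ for all $j$.

Let $e_i=\xi_i-Y_i$ and $E(t)=\sup_{s\le t}\max_{i\in\mathcal A}(e_i(s))_+$. In every case, $e_i'\le\sum_ja_{ij}(E-e_i)$ a.e. The functions $e_i$ are initially negative and jump only downwards. Hence $E(t)\le K\int_0^tE$, and Gronwall's inequality gives $E\equiv0$.

By symmetry, $1-\xi_b\le Y_a$ as well. If $s_a\ge2\sigma$, then $\Phi_a\ge\sigma$, and so $g_a\le1/m\le1/8$. When also $\Omega\le\frac18$, we conclude that $\xi_b-\xi_a\ge1-2Y_a\ge\frac12$. ∎

**Proof of Theorem 2.2.** Use Version I for the first statement and Version II for the second. By (2.16), we can choose $m$ so that $\vartheta>\theta$ for all large $N$. Take $\ell\equiv T$. For large $T$, (2.17) holds. So does (PE), because each agent is open for time $\sigma T$ in every window.

Put $z_q=\xi_b(qT)-\xi_a(qT)$. Then $|z_q|\le1$, and Proposition 2.12 gives
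$$
z_q\ge\frac12\qquad\text{for }qT\le t_\sharp:=\frac{e^{\vartheta KT-1}}{8K}. \tag{2.20}
$$

It remains to pass from this finite-time bound to the asymptotic rate. Consider the vector formed by the values $\xi_i(qT)$ and, in Version II, the value of each agent of rank $\gamma$ at the last time up to $qT$ when its age was $1$. From one period to the next, this vector is multiplied by a fixed matrix of size at most $D=2N$. Thus, for each $k\ge1$, the sequence $(z_{kq})_q$ satisfies a linear recurrence of order at most $D$.

Let $\rho=\limsup_q|z_q|^{1/q}\le1$. The roots of the minimal recurrence of $(z_{kq})_q$ have modulus at most $\rho^k$, since each nonzero root occurs in the expansion of that sequence as an exponential polynomial. Padding the recurrence to order $D$ with zero roots, we obtain
$$
|z_{kD}|\le\sum_{r=1}^D\binom Dr\rho^{kr}\le2^D\rho^k .
$$
Take $k=\lfloor t_\sharp/(DT)\rfloor$. By (2.20), $\rho^k\ge2^{-D-1}$. Since $d(qT)\ge|z_q|$, for large $T$ the consensus rate is at most
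$$
\frac{-\ln\rho}T\le\frac{2D(D+1)}{t_\sharp}\le e^{-\theta KT}.\qquad∎
$$

**Proof of Theorem 2.4.** For the first statement, let $t$ be large. Restart (2.4) at time $t$, and replace its coefficients after time $2t$ by $K/(N-1)$. The resulting system is persistently excited with $T=c\ln(2t)$. Theorem 2.1(1) gives $d(2t)\le2D_0e^{-Ct}$, where
$$
C=(2+c\ln(2t))^{-p}(2t)^{-(2\gamma-1)K_Nc/4}.
$$
By assumption, $Ct\to\infty$, and consensus follows.

For the second statement, use Version I. By (2.16), we can choose $c'<c$ and $m$ so that $\vartheta Kc'>1$ for all large $N$. Take $\ell(t)=c'\ln(t+t_0)$. If $t_0$ is large, then (2.17) holds and
$$
\Omega(t)\le eK\int_0^\infty(r+t_0)^{-\vartheta Kc'}\,dr\le\frac18\qquad\text{for all }t .
$$
By Proposition 2.12, $d(t)\ge\frac12$ at arbitrarily large times. Since $c'<c$, for large $t$ the interval $[t,t+c\ln t]$ contains a full cycle of the ages. In it, each agent is open for time at least $\sigma\ell(t)\ge\tilde\alpha$. So (2.3) holds. ∎

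**Remark 2.13.** In the examples of Theorem 2.2, the weights are periodic and take only the values $0$ and $1$. Every arc is active for at least a fraction $\sigma$ of the time, and $\sigma$ does not depend on $T$. So the exponential slowdown persists when $\tilde\alpha$ is a small fixed multiple of $T$.

## 3 The second-order alignment model

With the same assumptions on the digraph, the weights and the delays, consider
$$
\begin{cases}\dfrac d{dt}x_i(t)=v_i(t),\\[2mm] \dfrac d{dt}v_i(t)=\dfrac1{N-1}\displaystyle\sum_{j\ne i}\chi_{ij}\alpha_{ij}(t)\,\tilde\psi(\varrho_{ij}(t))\big(v_j(t-\tau_{ij}(t))-v_i(t)\big),\end{cases} \tag{3.1}
$$
with continuous initial data. Here $\varrho_{ij}(t)=|x_i(t)-x_j(t-\tau_{ij}(t))|$, and $\tilde\psi$ is positive, bounded and continuous, with $K=\|\tilde\psi\|_\infty$. Let $d_X$ and $d_V$ be the position and velocity diameters, and put
$$
D_0^V=\max_{i,j}\max_{r,s\in[-\tau,0]}|v_i(r)-v_j(s)| .
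$$

**Definition.** A solution of (3.1) is *$R$-confined* if $\varrho_{ij}(t)\le R$ for all $i,j$ and all $t\ge0$.

By [7, Section 3], every solution is $R$-confined for some $R$ if $\int_0^\infty(\min_{[0,r]}\tilde\psi)^\gamma\,dr=+\infty$. That $R$ depends on the data and on the parameters. We keep $R$ fixed, to separate the effect of the failures from the decay of $\tilde\psi$.

**Theorem 3.1.** *Let $R>0$.*

1. *In each case of Theorem 2.1, let $C$ be the constant in (2.2) with $\psi_0=\min_{[0,R]}\tilde\psi$. Every $R$-confined solution satisfies*
$$
d_V(t)\le2D_0^Ve^{-Ct},\qquad d_X(t)\le d_X(0)+2D_0^V/C\qquad\text{for all }t\ge0 .
$$
*If $\inf\tilde\psi>0$, this holds for every solution, with $\psi_0=\inf\tilde\psi$.*

2. *Assume that $\tilde\psi(0)=K$. Let $\theta<\frac{2\gamma-1}4$ if there are no delays, or $\theta<\frac\gamma2$ if delays bounded by $T$ are allowed. For every sufficiently large $N$, and then every sufficiently large $T$, there is an $R$-confined solution on a digraph of depth $\gamma$ with $d_X(0)=0$, $D_0^V>0$ and*
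$$
\liminf_{t\to\infty}\frac{-\ln d_V(t)}t\le e^{-\theta KT},\qquad\sup_{t\ge0}d_X(t)\ge D_0^Ve^{\theta KT}.
$$

### 3.1 The flocking estimate

**Proof of Theorem 3.1.** In the first statement, the projections of the velocities solve (2.4). The proof of Theorem 2.1 gives the bound on $d_V$, and integrating it gives the bound on $d_X$.

For the second statement, take the construction of Section 2.3 with $\ell\equiv T$ and $\vartheta>\theta$. Carry it out with a constant $K'\in(0,K)$ in place of $K$, chosen so that $\vartheta K'>\theta K$. Denote its solution by $\xi$ and its weights by $\alpha_{ij}^0$. Choose $R'\in(0,R]$ with $\tilde\psi\ge K'$ on $[0,R']$. For $\delta>0$, set
$$
v_i=\delta\xi_i,\qquad x_i(t)=\int_0^tv_i(s)\,ds .
$$
The diameter of $\xi$ is integrable by Theorem 2.1, and $0\le\xi_i\le1$. So all $\varrho_{ij}$ stay below $R'$ if $\delta$ is small.

The weights
$$
\alpha_{ij}=\alpha_{ij}^0\,K'/\tilde\psi(\varrho_{ij})
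$$
take values in $[0,1]$, and they satisfy (PE) once $\sigma TK'/K\ge\tilde\alpha$. With these weights, $(x,v)$ solves (3.1), and $D_0^V=\delta$. The bound on the rate follows from the proof of Theorem 2.2.

Finally, let $t_\sharp=e^{\vartheta K'T-1}/(8K')$. By Proposition 2.12, over each period contained in $[0,t_\sharp]$, the difference $x_b-x_a$ increases by at least
$$
\delta T\Big(\frac{1-2\sigma}2-2\sigma\Big)\ge\frac{\delta T}4 .
$$
Hence $\sup_td_X(t)\ge\delta t_\sharp/8\ge\delta e^{\theta KT}$ for large $T$. ∎
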